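# Federated Clustering of Cascading Bandits without Gap or Diversity Assumptions: The Optimal Trade-off between Regret and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider federated contextual cascading bandits in which $M$ asynchronous agents serve users from $J$ unknown clusters. Known guarantees need separated clusters, uniformly random arrivals and diverse random features. We remove all three assumptions and determine the minimax regret for every communication budget. With $d$-dimensional features, $J\ge2$ clusters, $T\ge d^3M$ rounds and $C$ server contacts, it is

$$\tilde\Theta\Big(d\sqrt{JT}+\sqrt{dMT}+dM\sqrt{T/(M+C)}\Big)$$

for every list length, when item sets may react to what an agent has seen. If item sets are arbitrary but fixed in advance, communication has a threshold. For single-item lists and polynomially large $M$ and $T/M$, a small constant times $dM$ contacts forces regret $\Omega(\sqrt{dMT})$, while $O(dM\log T)$ contacts achieve the optimal $\tilde\Theta(\sqrt{JMT})$ for $J\le d$. Neither algorithm tries to recover the clusters.

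## 1 Introduction

Recommendation services usually show a ranked list, which a user reads until something is worth a click. Cascading bandits (Kveton et al. 2015) model learning from this feedback, and linear features let them scale to large catalogues (Li et al. 2016). Li and Zhang (2018) added unknown user clusters. Yang et al. (2024) then gave each user a separate agent that contacts a server on its own schedule. Their algorithm has regret $\tilde O(d\sqrt{JKT})$ plus a gap-dependent term for lists of length $K$, and uses $\tilde O(dM^2)$ contacts. They left open the optimal regret and the optimal communication.

These clustering methods recover the partition and then pool data within each part. Recovery needs a gap between clusters, regular arrivals, and features that cover every direction. Gentile, Li, and Zappella (2014) already asked whether such statistical assumptions can be removed. Without them the partition may not be identifiable, and it is unclear what agents should share, or how often.

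### 1.1 Our Contributions

**Algorithmic Framework.** In our algorithm, FedDenoise, the server replaces the clicks an agent uploads with estimates of their means. The agent then runs a randomized UCB rule on its own denoised samples. This works for any known family of relations between users. A second algorithm adds a server procedure that tells each agent which directions it can stop exploring.

**Theoretical Analysis.** We prove matching upper and lower bounds for every budget $C$, up to logarithms. In particular, $M\min\{d,M/J\}$ contacts give the regret of a centralized learner. For item sets fixed in advance and many users, $\tilde O(d)$ contacts per agent remove the dimension from the regret, and $\Omega(d)$ are necessary for this.

**Scope.** The results concern regret and the number of contacts. The server's computation is exponential, and we report no experiments.

| Algorithm | Setting | Regret | Contacts |
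|---|---|---|---|
| Li and Zhang (2018) | gap, i.i.d. features | $d\sqrt{JKT}$ + gap term | $T$ |
| He et al. (2022) | $J=K=1$ | $d\sqrt T$ | $dM^2$ |
| Yang et al. (2024) | gap, i.i.d. features | $d\sqrt{JKT}$ + gap term | $dM^2$ |
| Li et al. (2025) | gap, i.i.d. or smoothed features, $K=1$ | $d\sqrt{JT}$ + gap term | $T$ |
| Theorem 1 | no gap, reactive features | $d\sqrt{JT}+\sqrt{dMT}$ | $M\min\{d,M/J\}$ |
| Theorem 2 | no gap, oblivious features, large $M$, $K=1$ | $\sqrt{JMT}$ | $dM$ |

*Table 1: Leading terms, omitting logarithms.*

## 2 Related Work

**Cascading Bandits.** Vial et al. (2022) and Liu et al. (2023) use variance weights to remove the factor $\sqrt K$ for a single agent. We borrow these weights, together with the idea of Zhou and Gu (2022) of keeping each variance estimate above the item's uncertainty.

**Online Clustering of Bandits.** Li et al. (2025) weaken the feature assumption but retain the gap and uniform arrivals. Lu and Zhang (2026) obtain optimal gap-free regret for a fixed set of arms without features and with i.i.d. users. For a centralized learner with $K=1$, the rate $d\sqrt{JT}+\sqrt{dMT}$ follows from the general methods of Foster et al. (2020) and Zhang (2022), which use the shared model in every round. Hu et al. (2021) treat synchronous tasks in a common subspace, also with a $\sqrt d$ factor per task. Duong, Wang, and Zhang (2025, 2026) learn a subspace online from tasks that arrive one after another. Theorem 2 also learns over candidate subspaces, but allows arbitrary interleaving and changing item sets. Jin (2026) separates adaptive from oblivious item sets for a single user with few items.

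**Federated/Distributed Contextual Linear Bandits.** We use the asynchronous communication model of He et al. (2022). Min et al. (2023) prove an $\Omega(dM)$ communication lower bound for linear MDPs, and our phase construction is in the same spirit. Two of our tools come from sparse bandits: regression on an online learner's predictions (Abbasi-Yadkori, Pál, and Szepesvári 2012) and random confidence radii (Jin, Jang, and Cesa-Bianchi 2024). We show that together they distribute one global error budget among agents that rarely communicate.

## 3 Problem Setup

**Notations.** We write $\|x\|_V=\sqrt{x^\top Vx}$, and $\lesssim$ hides an absolute constant. Throughout, $T\ge\max\{2,M,d\}$ and $\ell=4\ln(2KT)$.

**Federated Contextual Cascading Bandits.** User $u\in[M]$ has an unknown vector $\theta_u$ in the unit ball of $\mathbb R^d$ and is served by agent $u$. In round $t$, agent $u_t$ receives finitely many items, with features $x_{t,i}$ in the unit ball, and a set $\mathcal A_t$ of feasible lists of length at most $K$. Item $i$ attracts the user independently with probability $\bar w_t(i)=\langle\theta_{u_t},x_{t,i}\rangle\in[0,1]$. The user examines the chosen list up to the first click, and the agent sees the outcome of each examined item.

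**Assumption 1 (Joint structure).** The tuple $(\theta_u)_u$ belongs to a known family $\Theta$.

Let $\mathcal F$ be a finite $1/(KT)$-cover of $\Theta$ in the norm $\max_u\|\theta_u\|_2$. In the *clustered family*, the $\theta_u$ take at most $J$ distinct values, so we may take $\ln|\mathcal F|\le Jd\ln(3KT)+M\ln J$.

**Assumption 2 (No side channel).** The arrival sequence is arbitrary and fixed in advance. The items and feasible lists of round $t$ may be any function of the rounds that agent $u_t$ could have heard about. These are its own earlier rounds and the rounds that could have reached the server by its last contact.

We call such an environment *reactive*. It is *oblivious* if all items and feasible lists are fixed in advance.

**Remark.** Environments may depend on $(\theta_u)_u$, and random ones are covered by conditioning on their seed. The model of Yang et al. (2024) is therefore a special oblivious case.

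**Learning Objective.** A list $a$ has expected reward $f(a,\bar w_t)=1-\prod_k(1-\bar w_t(a_k))$. Given an $\alpha$-approximation oracle for maximizing $f$ over $\mathcal A_t$, the regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\alpha\max_{a\in\mathcal A_t}f(a,\bar w_t)-f(a_t,\bar w_t)\Big].$$

**Communication Model.** Only the active agent can contact the server. A contact is one upload and one download of unrestricted size, and it triggers nothing at other agents. The cost is the expected number of contacts.

## 4 The Proposed Algorithm

For an integer budget $C\ge0$, FedDenoise uses

$$\rho=\sqrt{d\ell}+9\ell,\qquad B=\ln|\mathcal F|+M+\ell,\qquad \tau=\lfloor T/(C+1)\rfloor+1 .$$

Each examined item gives a *sample* $(x,y,v)$, consisting of its feature, its click and a variance bound. The sample also has a label $\tilde y$, which equals $y$ until the server overwrites it.

**Agent-side action selection.** In its $n$-th round, at time $t$, the agent proceeds as follows. All sums run over its own samples.

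1. Compute $V=I+\sum xx^\top/v$, the raw estimate $\check\theta=V^{-1}\sum yx/v$, and the denoised estimate $\hat\theta=V^{-1}\sum\tilde yx/v$. If $\|\hat\theta-\check\theta\|_V>2\rho$, replace $\hat\theta$ by $\check\theta$.
2. For each item, set $\omega_i=\|x_{t,i}\|_{V^{-1}}$ and $v_i=\min\{1,\langle\check\theta,x_{t,i}\rangle_++\rho\omega_i+1/K\}$.
3. Let $\Gamma_t$ be the increase of $\ln\det V$ since the last contact, or since the start if there was none. Set $b_t=\sqrt{2\Gamma_t}+9\ell$ and $z_t=\sqrt{B(n/T+1/M)}$.
4. For $h=0,\dots,\lceil\log_2(3\rho)\rceil$, set $\beta_h=\min\{b_t+2^hz_t,3\rho\}$, and let $U^h(i)$ be $\langle\hat\theta,x_{t,i}\rangle+\beta_h\omega_i$ clipped to $[0,1]$.
5. Call the oracle on every $U^h$. Among all returned lists, let $a^h$ maximize $f(\cdot,U^h)$.
6. Draw $h$ with probability $p_h\propto4^{-h}$ and play $a^h$.

The radius is random because the agent cannot tell how accurate its denoised labels are. Only the total error over all agents is controlled.

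**Server-side denoising.** The server keeps a distribution $q$ on $\mathcal F$, initially uniform, and processes samples in the order received. For a sample $(x,y,v)$ of user $u$ and a model $\psi\in\mathcal F$, let $m_\psi$ be $\langle\psi_u,x\rangle$ clipped to $[0,v]$. The server returns $\tilde y=\sum_\psi q(\psi)m_\psi$ and then updates

$$q(\psi)\propto q(\psi)\exp\big(-(y-m_\psi)^2/(10v)\big).$$

**Asynchronous communication protocol.** After every $\tau$-th round of its own, an agent uploads its new samples and downloads their labels. The schedule does not depend on clicks, so the order of uploads cannot bias the server's data.

## 5 Theoretical Analysis

**Theorem 1.** *Under Assumptions 1 and 2, FedDenoise makes at most $C$ contacts, and*

$$\mathrm{Reg}(T)\lesssim \ell\sqrt{dT(\ln|\mathcal F|+M\ell)}+\ell dM\sqrt{\frac{T}{M+C}}+\ell^3d^2M .$$

**Theorem 2.** *There is an absolute constant $c$ with the following property. Consider the clustered family with $J\le d$ and $K=\alpha=1$, and suppose $\min\{M,T/M\}\ge(d\ell)^c$. In every oblivious environment, the algorithm of Appendix B makes at most $2dM\ell$ contacts and has $\mathrm{Reg}(T)\lesssim\ell^{3/2}\sqrt{JMT}$.*

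**Theorem 3.** *Consider the clustered family with $\alpha=1$, $d\ge3$, $2\le J\le M$ and $T\ge d^3M$. Every algorithm with communication cost at most $C$ has worst-case regret at least an absolute constant times each of the following:*

- *(a) $d\sqrt{JT}+\sqrt{\min\{J,d\}MT}$, over oblivious environments;*
- *(b) $dM\sqrt{T/(M+C)}$, over oblivious environments, if $C\le(d-1)M/8$;*
- *(c) $\sqrt{dMT}$, over reactive environments.*

**Discussion and Comparison.** When $C>(d-1)M/8$, the expression in (b) is $O(\sqrt{dMT})$. Theorems 1 and 3 therefore give the rate in the abstract for every $C$. The minimax is over item sets of arbitrary finite size. The same rate is tight for oblivious environments if $C\le(d-1)M/8$, or $J\ge d$, or $M\le Jd$.

Under the conditions of Theorem 2, raising $C$ from $(d-1)M/8$ to $2dM\ell$ lowers the oblivious minimax regret from $\tilde\Theta(\sqrt{dMT})$ to $\tilde\Theta(\sqrt{JMT})$. The latter is unavoidable even if the $J$ cluster vectors are revealed in advance.

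For $M\le Jd$ and $T\ge d^3M$, Theorem 1 gives regret $\tilde O(d\sqrt{JT})$ with $M^2/J$ contacts. This improves on Yang et al. (2024) by $\sqrt K$ in regret and by $dJ$ in communication. For larger $M$, their bound can be smaller on instances that satisfy their assumptions.

Other structures need only a new cover. If the $\theta_u$ lie in an unknown $k$-dimensional subspace, then $\ln|\mathcal F|=\tilde O(k(d+M))$. Theorem 1 then attains the synchronous rate of Hu et al. (2021) with $dM/k$ asynchronous contacts.

**Proof outline.** Let $\mathcal E_u=\sum(\tilde y-\bar w)^2/v$, summed over all samples that agent $u$ ever uploads, where $\bar w$ is the sample's mean. Collaboration enters Theorem 1 only through the next lemma.

**Lemma 1 (Denoising).** *With probability at least $1-2e^{-\ell}$, either some uploaded sample has $\bar w>v$, or $\sum_u\mathcal E_u\le20\ln|\mathcal F|+40\ell+3$.*

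An agent's estimation error is then at most $b_t+\sqrt{\mathcal E_u}$. Random radii make its regret linear in the unknown $\mathcal E_u$, so the bounds can be added over agents. For Theorem 2, the server also supplies a penalty that reduces each agent's effective dimension from $d$ to $J$. Full proofs are in the Appendix.

## 6 Future Directions

The main open question is what a polynomial-time server can achieve. It also remains to extend Theorem 2 to longer lists and moderate $M$, and to find the trade-off when arrivals depend on clicks.

# Appendix

## A Analysis of Regret and Communication Cost

### A.1 Regret Analysis

A *batch* is the set of rounds of one agent between consecutive contacts, including the initial and final stretches. Let $G_t=\sum\omega_i^2/v_i$, summed over the items examined in round $t$. Let $g(a)$ be the conditional expectation of $\min\{1,G_t\}$ if list $a$ is played, and put $\bar g_t=\sum_hp_hg(a^h)$.

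**Lemma 2 (Local concentration).** *Let $V_0\succ0$, let $\phi_s$ be predictable vectors, and let $V_s=V_{s-1}+\phi_s\phi_s^\top$. Let $\epsilon_s$ be martingale differences with conditional variance at most $1$ and $|\epsilon_s|\|\phi_s\|_{V_{s-1}^{-1}}\le1$. With probability at least $1-ne^{-\ell}$, for all $s\le n$,*

$$\Big\|\sum_{j\le s}\epsilon_j\phi_j\Big\|_{V_s^{-1}}\le\sqrt{2\ln(\det V_s/\det V_0)}+8\ell+1 .$$

**Lemma 3 (List error).** *Suppose every item satisfies $v_i\le\bar w_t(i)+2\rho\omega_i+1/K$. If $U(i)\in[0,1]$ and $|U(i)-\bar w_t(i)|\le2\beta\omega_i$ for all $i$, where $\beta\le3\rho$, then every list satisfies*

$$|f(a,U)-f(a,\bar w_t)|\le2\beta\sqrt{2g(a)}+13\rho^2g(a).$$

**Proof of the regret bound in Theorem 1.**

*Step 1: the good event.* Apply Lemma 2 to each agent's whole sample sequence, and separately to each batch, with $V_0$ the current $V$ and

$$\phi=x/\sqrt v,\qquad \epsilon=(y-\bar w)\mathbb I\{\bar w\le v\}/\sqrt v .$$

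Its hypotheses hold because $v_i\ge\omega_i$. There are at most $2T$ applications, each with $n=KT$. Since $v\ge1/K$, we always have $\ln\det V\le d\ln(1+K^2T)\le d\ell/2$.

Assume all these conclusions hold. If all earlier indicators equal one, then $\|\check\theta-\theta_u\|_V\le1+\sqrt{d\ell}+8\ell+1\le\rho$. This gives

$$\bar w_t(i)\le v_i\le\bar w_t(i)+2\rho\omega_i+1/K .$$

By induction all indicators equal one, and Lemma 1 gives $\sum_u\mathcal E_u\lesssim B$.

Before the replacement in step 1 of the algorithm,

$$V(\hat\theta-\theta_u)=-\theta_u+\sum_{\text{uploaded}}(\tilde y-\bar w)\frac xv+\sum_{\text{current batch}}(y-\bar w)\frac xv .$$

If $V\succeq\sum\phi_j\phi_j^\top$, then $\|\sum c_j\phi_j\|_{V^{-1}}\le\|c\|_2$. So the middle term has $V^{-1}$-norm at most $\sqrt{\mathcal E_u}$, and the other two contribute at most $b_t$. A replacement occurs only when the error of $\hat\theta$ exceeds $\rho$, so it can only help. Without a replacement the error is at most $3\rho$. Hence

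$$e_t:=\|\hat\theta-\theta_u\|_V\le\min\{b_t+\sqrt{\mathcal E_u},\,3\rho\}.\tag{1}$$

Finally, $e^{-x}\le1-x/2$ on $[0,1]$. Markov's inequality for the resulting exponential supermartingale shows that, for each $u$, with probability at least $1-e^{-\ell}$,

$$\sum_{t:u_t=u}\bar g_t\le2\sum_{t:u_t=u}\min\{1,G_t\}+2\ell.\tag{2}$$

The total failure probability is at most $(2KT^2+M+2)e^{-\ell}\le1/T$, which adds at most $1$ to the regret.

*Step 2: one round.* Write $u=u_t$, and let $o$ be the smallest level with $\beta_o\ge e_t$. It exists because $z_t\ge1$, so the top radius is $3\rho$. If $o\ge1$, then (1) implies $2^{o-1}z_t<\sqrt{\mathcal E_u}$. In all cases,

$$4^o\le1+4\mathcal E_u/z_t^2\le\kappa_u:=1+4M\mathcal E_u/B,\qquad\sum_u\kappa_u\lesssim M.$$

We have $|U^h(i)-\bar w_t(i)|\le2\max\{\beta_h,\beta_o\}\omega_i$. Define

$$\varepsilon_h=2\max\{\beta_h,\beta_o\}\sqrt{2g(a^h)}+13\rho^2g(a^h),$$

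and let $f^*$ be the optimal reward. For $h\ge o$ we have $U^h\ge\bar w_t$, so monotonicity of $f$ and Lemma 3 give $f(a^h,\bar w_t)\ge\alpha f^*-\varepsilon_h$. For $h<o$, the choice of $a^h$ gives

$$f(a^h,\bar w_t)\ge f(a^o,U^h)-\varepsilon_h\ge f(a^o,\bar w_t)-\varepsilon_o-\varepsilon_h\ge\alpha f^*-2\varepsilon_o-\varepsilon_h .$$

The conditional expected regret $r_t$ is thus at most $\sum_hp_h\varepsilon_h+2\varepsilon_o$. Since $\frac34 4^{-h}\le p_h\le4^{-h}$ and there are $O(\ell)$ levels, we have $g(a^o)\le\frac43 4^o\bar g_t$ and $\sum_hp_h2^h\sqrt{g(a^h)}\lesssim\sqrt{\ell\bar g_t}$. Therefore

$$r_t\lesssim\Big(\sqrt{\kappa_u}\,b_t+\sqrt\ell\,z_t+\frac{\mathcal E_u}{z_t}\Big)\sqrt{\bar g_t}+\rho^2\kappa_u\bar g_t.\tag{3}$$

*Step 3: summation.* Let $D\ge\ell$. Consider any set of agents such that, for each of them, the increments of $\ln\det V$ caused by its samples total at most $D$. The sums below run over these agents.

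The increment in round $t$ is at least $\ln(1+G_t)\ge\frac12\min\{1,G_t\}$. So (2) gives $\sum_{t:u_t=u}\bar g_t\le6D$, and $\sum_t\kappa_{u_t}\bar g_t\lesssim DM$. A batch has at most $\tau$ rounds, and $\Gamma_t=0$ in its first round. Hence

$$\sum_tb_t^2\lesssim D\min\{(\tau-1)M,T\}+\ell^2T .$$

If agent $u$ has $n_u$ rounds, then

$$\sum_u\Big(\sum_{t:u_t=u}z_t^2\Big)^{1/2}\le\sum_u\sqrt{B\Big(\frac{n_u^2}T+\frac{n_u}M\Big)}\le2\sqrt{BT},\qquad\sum_{t:u_t=u}z_t^{-2}\le\frac{T\ell}B .$$

Apply Cauchy–Schwarz over all rounds to the $b_t$ term of (3), and agent by agent to the two $z_t$ terms. This yields

$$\sum_tr_t\lesssim\sqrt{\ell DBT}+\ell\sqrt{DMT}+D\sqrt{M\min\{(\tau-1)M,T\}}+\rho^2DM.\tag{4}$$

Every agent qualifies with $D=d\ell$. Also, $\tau-1\le T/(C+1)$ implies $M\min\{(\tau-1)M,T\}\le2M^2T/(M+C)$. Substitution proves the bound. ∎

### A.2 Proofs of the Technical Lemmas

**Proof of Lemma 1.** The contact times are fixed in advance. Order the uploaded rounds by upload time, and chronologically within a batch. By Assumption 2, the items, list and weights of a round depend only on rounds earlier in this order and on a fresh draw of $h$. We can therefore generate these rounds in this order without changing their law. Each click is then conditionally Bernoulli with mean $\bar w$. Stop just before the first sample with $\bar w>v$.

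For one sample, put

$$L_\psi=\frac{(y-m_\psi)^2-(y-\bar w)^2}v,\qquad d_\psi=\frac{(m_\psi-\bar w)^2}v .$$

Since $m_\psi,\bar w\in[0,v]$ and $v\le1$, we have $|L_\psi|\le2$, $\mathbb EL_\psi=d_\psi$ and $\mathbb EL_\psi^2\le5d_\psi$. Using $e^x\le1+x+x^2$ for $x\le1$,

$$\mathbb Ee^{-L_\psi/10}\le1-d_\psi/20,\qquad\mathbb Ee^{L_\psi/10}\le e^{3d_\psi/20}.$$

Let $\psi^*\in\mathcal F$ be nearest to the truth. With the inner sums running over samples, both

$$\exp\Big(\tfrac1{20}\sum\mathbb E_{q}d_\psi\Big)\cdot\frac1{|\mathcal F|}\sum_\psi e^{-\sum L_\psi/10}\quad\text{and}\quad\exp\sum\Big(\tfrac1{10}L_{\psi^*}-\tfrac3{20}d_{\psi^*}\Big)$$

are nonnegative supermartingales starting at $1$. With probability at least $1-2e^{-\ell}$, both end below $e^\ell$. Keep only the $\psi^*$ term in the first and multiply the two. This gives

$$\sum\mathbb E_qd_\psi\le20\ln|\mathcal F|+40\ell+3\sum d_{\psi^*}.$$

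Now $\sum d_{\psi^*}\le KT\cdot K\cdot(KT)^{-2}\le1$, and Jensen's inequality gives $(\tilde y-\bar w)^2/v\le\mathbb E_qd_\psi$. ∎

**Proof of Lemma 2.** We use the recursion of Dani, Hayes, and Kakade (2008). Let $N_s$ be the square of the left side, and let $\gamma_s=\ln(\det V_s/\det V_0)$. Put $a=\|\phi_s\|^2_{V_{s-1}^{-1}}$ and $c=\phi_s^\top V_{s-1}^{-1}\sum_{j<s}\epsilon_j\phi_j$. The Sherman–Morrison formula gives

$$N_s-N_{s-1}=X-\frac{c^2}{1+a},\qquad X=\frac{2\epsilon_sc+\epsilon_s^2a}{1+a}.$$

Fix an integer $R\in[1,n]$ and let $\eta=1/(8R)$. While $N_{s-1}\le R^2$, we have $|X|\le3R$, $\mathbb EX\le a/(1+a)$ and $\mathbb EX^2\le(8c^2+2a)/(1+a)$. Hence

$$\mathbb Ee^{\eta(N_s-N_{s-1})}\le e^{2\eta a/(1+a)}\le e^{2\eta(\gamma_s-\gamma_{s-1})}.$$

So $e^{\eta(N_s-2\gamma_s)}$, stopped when $N_s$ first exceeds $R^2$, is a supermartingale. With probability at least $1-e^{-\ell}$, every $s$ with $N_s>R^2$ therefore satisfies $R^2\le2\gamma_s+8R\ell$, which implies $R\le\sqrt{2\gamma_s}+8\ell$. The triangle inequality gives $\sqrt{N_s}\le n$. Take a union bound over $R$, and use $R=\lceil\sqrt{N_s}\rceil-1$ whenever $N_s>1$. ∎

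**Proof of Lemma 3.** Index items by position, and let $\pi_k=\prod_{j<k}(1-\bar w_j)$ be the probability that position $k$ is examined. Let $k_0$ be the first position with $\sum_{k\le k_0}\omega_k^2/v_k\ge1$. If there is none, take $k_0$ just past the end and set $\pi_{k_0}=0$. By the definition of $g=g(a)$,

$$\pi_{k_0}\le g,\qquad\sum_{k<k_0}\pi_k\omega_k^2/v_k\le g .$$

Let $S=\sum_{k<k_0}\pi_k\omega_k$. Since $\sum_k\pi_k\bar w_k\le1$, Cauchy–Schwarz gives $S^2\le g\sum_{k<k_0}\pi_kv_k\le g(2+2\rho S)$. Thus $S\le\sqrt{2g}+2\rho g$.

Telescoping the products gives

$$f(a,U)-f(a,\bar w)=\sum_k\pi_k(U_k-\bar w_k)\prod_{j>k}(1-U_j).$$

The terms with $k\ge k_0$ add up to $\pi_{k_0}$ times a difference of two numbers in $[0,1]$. The whole sum is therefore at most $2\beta S+g$ in absolute value, and $\beta\le3\rho$ finishes the proof. ∎

### A.3 Communication Cost Analysis

There are $\sum_u\lfloor n_u/\tau\rfloor\le T/\tau<C+1$ contacts. This completes the proof of Theorem 1. ∎

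## B Details for the Oblivious Setting

This appendix gives the algorithm and proof for Theorem 2. The server must find, for each agent, a subspace that nearly contains $\theta_u$ and is nearly contained in the span of the cluster vectors. The second requirement prevents successive messages from introducing new directions to explore.

Let $Q=c_0d^2\ell^3$ for a large absolute constant $c_0$, and let $\delta=Q^{-7}$. Choose $c$ so that $M\ge Q^{37}$ and $T\ge Q^{18}M$. Let $\mathcal W$ consist of the spans of $J$-tuples from a $1/T$-net of the unit ball. Then $\ln|\mathcal W|\le Q$, and some $W^*\in\mathcal W$ is within $1/T$ of every $\theta_u$.

### B.1 Screening

Each round is independently a *screening round* with probability $1/Q$. The agent keeps a ridge estimate $\theta^{\rm s}$ and a matrix $V^{\rm s}=I+\sum xx^\top$, using screening rounds only. It forms the intervals $\langle\theta^{\rm s},x\rangle\pm\rho\|x\|_{(V^{\rm s})^{-1}}$. Let $\mathcal S_t$ contain the items whose upper endpoint is at least the largest lower endpoint, and put

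$$\Delta_t=4\rho\max_{x\in\mathcal S_t}\|x\|_{(V^{\rm s})^{-1}} .$$

A screening round plays this maximizer. Every other round also plays an item of $\mathcal S_t$.

By Lemma 2 and the argument for (2), the following hold with probability at least $1-1/T$. All intervals are valid, so $\mathcal S_t$ contains the best item and each of its items has regret at most $\Delta_t$. Moreover, for every $u$,

$$\sum_{t:u_t=u}\Delta_t^2\le64\rho^2d\ell\,Q\le Q^2.\tag{5}$$

Thus $\sum_t\Delta_t\le Q\sqrt{MT}$, and screening rounds cost $O(\sqrt{MT})$ in expectation.

From now on we condition on all screening data and assume this event. Because the environment is oblivious, every $\mathcal S_t$ and $\Delta_t$ is now fixed, and the law of the remaining randomness is unchanged.

### B.2 Probes and Contacts

A non-screening round is *sharp* if $\Delta_t\le\delta$. The other non-screening rounds cost at most $\sum_t\Delta_t^2/\delta\le Q^9M\le\sqrt{MT}$.

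Each agent keeps a matrix $X$, initially $I/T$, and sets $\Lambda=X^\top X$. In a sharp round, the *probe* is an item of $\mathcal S_t$ maximizing $\|x\|_{\Lambda^{-1}}$. Call the maximum $\nu_t$. The probe is appended to $X$ as a row, whether or not it is played. Since $\ln\det\Lambda$ grows by at most $d\ell$, each agent has

$$\sum_t\min\{1,\nu_t^2\}\le2d\ell.\tag{6}$$

A sharp round is independently a *test round* with probability $1/Q$, and then plays the probe. The remaining sharp rounds with $\nu_t\le1$ are *main rounds*. Test rounds cost at most $\sqrt{MT}$ in expectation, and at most $2d\ell M$ rounds have $\nu_t>1$. It remains to bound the regret of main rounds.

An agent makes a *special contact* at the end of any round in which $\det\Lambda$ exceeds twice its value at the previous special contact, or twice its initial value if there was none. It also makes a contact after every $\tau=\lceil T/(dM)\rceil$ rounds of its own. Each agent makes at most $d\ell/\ln2\le Q$ special contacts, and there are at most $2dM\ell$ contacts in total. Under our conditioning, all contact times are fixed.

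### B.3 The Server's Subspace

At a special contact, define three vectors indexed by the rows of $X$:

- $\mu=X\theta_u$, which is unknown.
- $m$, whose entry for a probe is the screening estimate of its mean in that round, clipped to $[0,1]$. Its first $d$ entries are $0$.
- $\zeta$, with $\zeta_s=Q(y_s-m_s)$ on rows from test rounds and $\zeta_s=0$ elsewhere.

On probe rows $|\mu_s-m_s|\le\Delta_s/4$, so (5) gives $\|\mu-m\|\le Q$. The entries of $\zeta$ are independent, with $|\zeta_s|\le Q$, $|\mathbb E\zeta_s|\le\delta$ and $\|m+\mathbb E\zeta-\mu\|\le1/T$.

For $W\in\mathcal W$, let $A_W$ be the orthogonal projector onto the orthogonal complement of $XW$ within the column space of $X$. If $\|A_Wm\|>2Q$, redefine $A_W=0$. Then $\|A_W\mu\|\le3Q$ for all $W$. The projector $A_*=A_{W^*}$ satisfies $\|A_*\mu\|^2\le2/T\le\delta^2$, so it is never redefined.

The server keeps a distribution $\lambda$ on $\mathcal W$, initially uniform. It computes $\bar A=\mathbb E_\lambda A_W$ and returns the projector $\Pi$ onto the eigenvectors of $\bar A$ with eigenvalue at most $\delta$. Since $\bar A$ has rank at most $d$,

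$$\operatorname{tr}(\bar A\Pi)\le d\delta,\qquad\mu^\top\bar A\mu\ge\delta\|(I-\Pi)\mu\|^2.\tag{7}$$

If the agent has never been *audited*, it is now audited with probability $Q^{-3}$. An audit updates $\lambda(W)\propto\lambda(W)e^{-\eta L(W)}$, where $\eta=Q^{-2}M^{-1/2}$ and

$$L(W)=Z(W)-\delta\operatorname{tr}(A_W\Pi),\qquad Z(W)=\|A_W(m+\zeta)\|^2-\sum_s(A_W)_{ss}\zeta_s^2 .$$

The term $Z$ penalizes subspaces that miss $\theta_u$. The trace term favors subspaces that exclude directions the server has kept.

Call an agent *good* if it is never audited and, at each of its special contacts,

$$\chi:=\|(I-\Pi)\mu\|^2+\operatorname{tr}(A_*\Pi)\le Q^{-3}.$$

**Lemma 4.** *The expected number of agents that are not good is at most $2M/Q^2$.*

**Proof.** Let $\mathcal B$ be the set of special contacts by agents not previously audited, so $|\mathcal B|\le MQ$. At such a contact, $\zeta$ is independent of the audit coin and of all earlier audits. By independence of its entries,

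$$\mathbb EZ(W)=\|A_W(m+\mathbb E\zeta)\|^2-\sum_s(A_W)_{ss}(\mathbb E\zeta_s)^2 .$$

This differs from $\|A_W\mu\|^2$ by at most $(6Q+1)/T+d\delta^2\le2d\delta^2$. Together with (7), taking expectation over $\zeta$ gives

$$\mathbb E\big[\mathbb E_\lambda L-L(W^*)\big]\ge\delta\chi-6d\delta^2.\tag{8}$$

For any unit vector $e$, independence gives $\mathbb E\langle e,\zeta-\mathbb E\zeta\rangle^4\le3(2Q)^4$. Since $A_W$ has rank at most $d$, it follows that $\mathbb EL(W)^2=O(d^2Q^4)\le Q^5$. Also $L(W)\ge-dQ^2-d\ge-1/\eta$. The usual exponential-weights inequality therefore applies:

$$\sum_{\rm audits}\big[\mathbb E_\lambda L-L(W^*)\big]\le\frac{\ln|\mathcal W|}\eta+\eta\sum_{\rm audits}\mathbb E_\lambda L^2 .$$

There are at most $M$ audits, so the right side has expectation at most $2Q^3\sqrt M$. Each contact in $\mathcal B$ is audited with probability $Q^{-3}$. By (8),

$$\mathbb E\sum_{\mathcal B}\chi\le6d\delta MQ+2Q^{13}\sqrt M\le MQ^{-5}.$$

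In expectation, at most $M/Q^2$ of these contacts have $\chi>Q^{-3}$, and at most $M/Q^2$ agents are audited. ∎

By (5), Cauchy–Schwarz and Lemma 4, agents that are not good cost at most $\sqrt{2MT}$ in expectation.

### B.4 Main Rounds

In main rounds, agents run FedDenoise on $\mathcal S_t$, using only main-round samples and the contact times above. Since $K=1$, all weights $v$ equal $1$. There is one change. Using $X,m,\Pi$ from its last special contact, the agent adds the penalty

$$P(\theta)=Q^3\|(I-\Pi)X\theta\|^2+Q^{-2}\|X\theta-m\|^2$$

to both ridge objectives. It uses $V+H$ in place of $V$, where $\theta^\top H\theta$ is the quadratic part of $P$. Before its first special contact, $P=0$.

Condition also on all test data and audit coins. These do not depend on main-round clicks, and they fix the penalties and the set of good agents. Lemma 1 then applies unchanged.

For a good agent, $P(\theta_u)\le2$. The penalty thus acts as extra observations that add at most $\sqrt2$ to each estimation error in Step 1. For the raw estimate we also use $(V+H)^{-1}\preceq V^{-1}$, and for each batch we start Lemma 2 from $V+H$. Since $\ell\ge2+\sqrt2$, the bounds (1)–(3) hold for all good agents with probability at least $1-1/T$.

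**Lemma 5.** *The items $x_t$ played by a good agent in main rounds satisfy $\sum_t\|x_t\|^2_{(V+H)^{-1}}\le17J\ell$.*

**Proof.** Fix a main round $t$. Take $X$ and $\Lambda_0=X^\top X$ from the last special contact. By the doubling rule, the agent's matrix $\Lambda$ at the start of any round $s\le t$ is at most $2\Lambda_0$. Thus $\|x_s\|^2_{\Lambda_0^{-1}}\le2\nu_s^2$ for its main rounds $s\le t$.

Let $\theta$ be any vector with $\|\theta\|_{V+H}\le1$. Since $\|A_*\Pi\|_F^2=\operatorname{tr}(A_*\Pi)\le Q^{-3}$,

$$\|A_*X\theta\|\le\|(I-\Pi)X\theta\|+\|A_*\Pi\|_F\|X\theta\|\le Q^{-3/2}+Q^{-1/2}.$$

So some $\theta'\in W^*$ has $\|\theta-\theta'\|^2_{\Lambda_0}\le4/Q$. Before the first special contact, this holds with $\Lambda_0=I/T^2$ and $\theta'=0$.

Let $V'=I/T^2+\sum_{s<t}x_sx_s^\top\preceq V$, summing over the agent's main rounds. By (6), $\|\theta-\theta'\|_{V'}^2\le(4/Q)(1+4d\ell)\le1$, and hence $\|\theta'\|_{V'}\le2$. Let the columns of $E$ be an orthonormal basis of $W^*$. Maximizing $\langle x_t,\theta\rangle$ over $\theta$ gives

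$$\|x_t\|_{(V+H)^{-1}}\le2\|E^\top x_t\|_{(E^\top V'E)^{-1}}+\sqrt{8/Q}\,\nu_t .$$

The left side is also at most $1$, and $\ln\det(E^\top V'E)$ grows by at most $J\ell$ in total. Squaring and summing gives at most $16J\ell+32d\ell/Q\le17J\ell$. ∎

Each sample increases $\ln\det(V+H)$ by at most its term in Lemma 5. So (4) applies to good agents with $D=17J\ell$. Here $B\lesssim M\ell$, $\tau-1\le T/(dM)$, $J\le d$ and $\rho^2DM\lesssim\sqrt{MT}$. The right side of (4) is therefore $O(\ell^{3/2}\sqrt{JMT})$. All other rounds cost $O(\sqrt{MT})$, which proves Theorem 2. ∎

## C Proof of the Lower Bounds

All instances use round-robin arrivals and lists of length one, which are admissible for every $K$. We specify vectors $\vartheta_u,z\in\mathbb R^{d-1}$ and click probabilities $\frac12+\epsilon\langle\vartheta_u,z\rangle$. In each construction there is a number $b$ with $\|\vartheta_u\|\le b$ and $\epsilon b\|z\|\le\frac14$, because $T\ge d^3M$. The vectors

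$$\theta_u=(1,\vartheta_u/b)/\sqrt2,\qquad x=(1,2\epsilon bz)/\sqrt2$$

then lie in the unit ball and realize these probabilities, all of which are in $[\frac14,\frac34]$. It suffices to bound the regret averaged over a random instance.

**Lemma 6.** *Let $\sigma$ be a fair bit. An observer with side information independent of $\sigma$ adaptively makes Bernoulli draws with means in $[\frac14,\frac34]$. Flipping $\sigma$ changes each mean by $0$ or $\pm\epsilon$, and the expected number of affected draws is at most $1/(16\epsilon^2)$. Then every estimate $p\in[0,1]$ has $\mathbb E|\sigma-p|\ge\frac14$.*

**Proof.** An affected draw has KL divergence at most $16\epsilon^2/3$. By the chain rule, the two KL divergences between the transcript laws average at most $1/3$. Pinsker's inequality bounds their total variation distance by $\sqrt{1/6}<\frac12$. Finally, $\mathbb E|\sigma-p|\ge(1-\mathrm{TV})/2$. ∎

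**Proof of Theorem 3(a).** Split the users evenly into $J$ groups, each with at most $4T/J$ rounds. Give each group an independent uniform $\sigma\in\{0,1\}^{d-1}$, and set $\vartheta=\sigma-\frac12\mathbf 1$. Offer all $z\in\{\pm1\}^{d-1}$, with $\epsilon=\sqrt{J/(64T)}$. The regret of $z$ is

$$\epsilon\sum_j\big|\sigma_j-(1+z_j)/2\big|.\tag{9}$$

Apply Lemma 6 to each bit, with the other bits as side information. The total regret is at least $\epsilon T(d-1)/4\gtrsim d\sqrt{JT}$.

For the second term, let $A=\min\{J,d-1\}$ and $n=\lfloor T/M\rfloor$. Offer the basis vectors $e_1,\dots,e_A$, draw each $\vartheta_u$ independently and uniformly from them, and take $\epsilon=\frac14\sqrt{A/n}$. For this prior, any strategy has expected regret at least $\sqrt{An}/20$ in $n\ge A$ rounds (Auer et al. 2002, Theorem 5.1 and its proof). An agent could simulate all other users itself, so this applies to each user. Summing gives $\Omega(\sqrt{AMT})$. ∎

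**Proof of Theorem 3(b).** Put

$$P=\max\{1,\lceil8C/M\rceil\}\le d-1,\quad r=\Big\lfloor\frac{d-1}P\Big\rfloor,\quad n=\Big\lfloor\frac T{MP}\Big\rfloor,\quad\epsilon=\frac1{4\sqrt n}.$$

All users share $\vartheta=\sigma-\frac12\mathbf 1$, with $\sigma$ uniform. There are $P$ phases of $Mn$ rounds. Each phase offers all sign vectors on its own block of $r$ coordinates. Leftover rounds offer a single item.

Fix an agent and a phase, and consider the run in which this agent receives empty replies during this phase. Its state at the start of the phase is independent of the block's bits. By (9) and Lemma 6, its regret in that phase has expectation at least $\epsilon rn/4$, and it never exceeds $\epsilon rn$. The true run agrees with this run unless the agent makes a contact in the phase. Its true expected regret there is thus at least $\epsilon rn(\frac14-\Pr[\text{contact}])$. Summing over agents and phases gives

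$$\mathrm{Reg}(T)\ge\epsilon rn\Big(\frac{MP}4-C\Big)\ge\frac{r\sqrt n\,MP}{32}\gtrsim d\sqrt{\frac{MT}P}\gtrsim dM\sqrt{\frac T{M+C}}.\qquad∎$$

**Proof of Theorem 3(c).** Form $N=\lfloor(d-1)/2\rfloor$ blocks of two coordinates, and let $\epsilon=\sqrt{NM/(16T)}$. Draw a uniform block $i^*$ and independent fair bits $\sigma_u$. Let $\vartheta_u$ equal $(1,\sigma_u)$ on block $i^*$ and zero elsewhere, so there are at most two clusters.

For each block $i$, let $p_t^i$ be the posterior mean of $\sigma_{u_t}$, computed from that user's played items and clicks under the hypothesis $i^*=i$. Offer the two items $\pm(-p_t^i,1)$ on each block $i$. This environment is reactive, and the click probabilities are

$$\tfrac12\pm\epsilon\,\mathbb I\{i=i^*\}(\sigma_{u_t}-p_t^i).$$

Given $i^*$, the likelihood factorizes over users, so $p_t^{i^*}$ is also the posterior mean given the entire history. Conditional on $i^*$ and the history, every item is therefore clicked with probability exactly $\frac12$. It follows that the learner's expected reward is $T/2$ and that the history is independent of $i^*$.

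In particular, the expected number of earlier rounds in which agent $u_t$ played block $i^*$ is at most $T/(MN)=1/(16\epsilon^2)$. Only those rounds are affected by $\sigma_{u_t}$. Lemma 6, with $i^*$ and the other bits as side information, gives $\mathbb E|\sigma_{u_t}-p_t^{i^*}|\ge\frac14$. The best item has mean $\frac12+\epsilon|\sigma_{u_t}-p_t^{i^*}|$, so the regret is at least $\epsilon T/4\gtrsim\sqrt{dMT}$. ∎
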